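\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\xhdr}[1]{\medskip{\noindent\bfseries #1}.}
\newcommand{\mb}{\mathbf}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Identity without Counting:\\ The Phase Diagram of Max-Aggregation ID-GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identity-aware Graph Neural Networks (ID-GNNs) strengthen a message passing GNN by marking one node, the root. However, their guarantees for telling graphs apart rely on aggregators that count neighbors. Here we ask how much the mark is worth under max aggregation, which cannot count. We answer this question for the featureless random graph $G(n,n^{-\alpha})$, for every $\alpha\in(0,1)$ and every root. The answer is a phase transition at the irrational exponent $\alpha=1/\sqrt3$. Below it, every max-aggregation ID-GNN, of any depth and width, gives all nodes the same embedding, and this embedding does not depend on the graph. At and above it, $O(\log\log n)$ layers distinguish the graph from every other graph of its size. For individual nodes the transition is not monotone. Every root identifies the graph when $1/\sqrt3\le\alpha<2/3$ and when $\alpha\ge(6+\sqrt3)/11$. In between, a root identifies the graph if and only if it lies in a triangle. Below the threshold we also find the exact number of node classes that a root can distinguish. It takes the values $3,7,17,51,\dots$ and jumps at the solutions of a Pell equation.
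\end{abstract}

\section{Introduction}

The expressive power of a message passing Graph Neural Network (GNN) depends on its aggregator. With sum aggregation, a GNN can match the 1-Weisfeiler-Lehman (1-WL) test. With max aggregation, as in the pooling version of GraphSAGE \citep{hamilton}, it sees which messages arrive but not how often \citep{xu}. On a connected graph without features, such a network gives every node the same embedding.

Identity-aware GNNs (ID-GNNs) were proposed by \citet{you} as an upgrade for any message passing GNN. To embed a node $v$, an ID-GNN computes the messages sent by $v$ with a separate set of parameters. Max aggregation appears twice in that paper: in its example of a base model, and in its construction for reachability. However, its results on distinguishing graphs and on counting closed walks use sums.

This leaves open what the identity achieves by itself. In a max-aggregation ID-GNN, the marked node is the only source of asymmetry. It reveals the distance from each node to the root. It is unclear whether the network can get much further on a typical graph, since it cannot count the neighbors of a node.

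\xhdr{Present work} Here we determine when one identity can replace counting in the random graph $G(n,n^{-\alpha})$. Each root has one of two extreme outcomes (Table~\ref{tab:phase}). It may \emph{collapse}: at every depth it sees only a fixed finite graph that depends on $\alpha$ alone. Or it may \emph{resolve} the graph: all $n$ nodes become distinguishable after $O(\log\log n)$ layers.

\begin{table}[h]
\centering
\caption{Outcome of max-aggregation ID-GNNs on $G(n,n^{-\alpha})$. Graphs get sparser from left to right. The exponents are $\alpha_1=1/\sqrt3\approx0.577$ and $\alpha_2=(6+\sqrt3)/11\approx0.703$.}
\label{tab:phase}
\smallskip
\begin{tabular}{lcccc}
\toprule
& $0<\alpha<\alpha_1$ & $\alpha_1\le\alpha<2/3$ & $2/3\le\alpha<\alpha_2$ & $\alpha_2\le\alpha<1$\\
\midrule
Roots that resolve & none & all & those in a triangle & all\\
Roots that collapse & all & none & all others & none\\
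Graph is identified & no & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\textbf{(1)} We show that max-aggregation ID-GNNs identify $G(n,n^{-\alpha})$ if and only if $\alpha\ge1/\sqrt3$.
\textbf{(2)} We determine the outcome for every root and every exponent, including the critical ones. This reveals a second range of densities in which almost all roots fail.
\textbf{(3)} We compute exactly what a failing root can see.

\section{Related Work}

\xhdr{Expressive power of node marking}
ID-GNNs belong to the family of subgraph GNNs, whose worst-case power is well understood. They are bounded by 3-WL \citep{frasca}, have been placed in a complete hierarchy \citep{zhang}, and have been studied through cycle counting \citep{huang} and graded hybrid logic \citep{stc}. On random regular graphs, distances to a root distinguish most nodes \citep{li}. For growing degree, color refinement separates all nodes from any non-trivial initial coloring \citep{isaev}. These results concern multiset aggregation. In contrast, our networks cannot count.

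\xhdr{Message passing without counting}
Aggregating sets of messages corresponds to bisimulation and modal logic \citep{hella}. \citet{sbgc} review this correspondence for max-aggregation GNNs and study the case where \emph{every} node has an identifier. Closest to our work, \citet{rvz} show that one round of set aggregation gives unique identifiers in $G(n,p)$ for $n^{\varepsilon-1}\le p\le1/2$. Their nodes receive their degrees as input, and degrees also drive the classical labeling algorithms \citep{bes,czajka}. We remove this last use of counting and supply one marked node instead. The answer then depends on the density.

\xhdr{Limit laws for GNNs and logics}
Many fixed GNNs become asymptotically constant on random graphs \citep{adamday}. Similarly, first-order logic obeys a zero-one law on $G(n,n^{-\alpha})$ for irrational $\alpha$ \citep{ss}. Our negative result allows the network to grow with $n$, and our threshold lies at an irrational exponent. For formulas of unbounded depth, the three-variable zero-one law for $\alpha<1/2$ \citep{mcarthur} corresponds to the easiest case of our collapse. \citet{shelah} shows that the law fails at irrational exponents when enough variables are allowed, and \citet{hz} study the quantifier depth needed to tell two samples apart. Those logics can keep track of many nodes at once, whereas an ID-GNN has one fixed root.

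\section{Preliminaries}

Let $G=(V,E)$ be a graph without features. We write $N(u)$ for the neighborhood of $u$, and $N(X)$ for the set of nodes with a neighbor in $X$. A \emph{Max-ID-GNN} is the heterogeneous message passing scheme of \citet{you} with coordinatewise max aggregation. Given a root $v$, it starts from a constant vector $\mb h^{(0)}_{u|v}$ and computes
\begin{equation}
\begin{aligned}
\mb m^{(k)}_{s|v}&=\textsc{Msg}^{(k)}_{\mb 1[s=v]}\big(\mb h^{(k-1)}_{s|v}\big),\\
\mb h^{(k)}_{u|v}&=\textsc{Upd}^{(k)}\big(\textsc{Max}\{\mb m^{(k)}_{s|v}:s\in N(u)\},\ \mb h^{(k-1)}_{u|v}\big).
\end{aligned}
\end{equation}
The functions $\textsc{Msg}$ and $\textsc{Upd}$ are arbitrary, and the maximum of the empty set is zero. After $K$ layers, the conditional embedding $\mb h_{u|v}=\mb h^{(K)}_{u|v}$ is used for edge-level tasks. The embedding $\mb h_v=\mb h_{v|v}$ is used for node-level tasks, and the multiset of all $\mb h_v$ for graph-level tasks. Restricting to the $K$-hop ego network of $u$ does not change $\mb h_{u|v}$, so we work on the whole graph.

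The combinatorial counterpart of this model is \emph{set refinement}:
\[
\chi^0_v(u)=\mb 1[u=v],\qquad \chi^{k+1}_v(u)=\big(\chi^k_v(u),\ \{\chi^k_v(s):s\in N(u)\}\big).
\]
The braces denote a set, where 1-WL would use a multiset. Let $\cP_k(v)$ be the partition of $V$ by the colors $\chi^k_v$. We say that $v$ \emph{resolves $G$ in $k$ rounds} if all classes of $\cP_k(v)$ are singletons. The following lemma adapts the standard link between max aggregation and bisimulation. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
(a) In every Max-ID-GNN, $\mb h^{(k)}_{u|v}$ is a function of $\chi^k_v(u)$, and the function does not depend on the graph.
(b) For every $K\ge1$ there is a $K$-layer Max-ID-GNN, built from ReLU networks, in which $\mb h_{u|v}$ determines $\{\chi^{K-1}_v(s):s\in N(u)\}$ and $\mb h_v$ determines $\chi^K_v(v)$.
(c) If $v$ resolves a connected graph $G$ in $k$ rounds and $K\ge k+1+\operatorname{diam}(G)$, then $\chi^K_v(v)$ determines $(G,v)$ up to isomorphism among rooted graphs with $|V|$ nodes.
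\end{lemma}

A partition is \emph{stable} if, for all parts $X$ and $Y$, either every node of $X$ has a neighbor in $Y$ or none has. The partitions $\cP_k(v)$ converge to the coarsest stable partition in which $\{v\}$ is a part. Its \emph{quotient} has the parts as nodes and $\{v\}$ as root. Two parts, possibly equal, are adjacent if $G$ has an edge between them. We say that $v$ \emph{collapses to $Q$} if this quotient is isomorphic to $Q$. By induction on $k$, the color $\chi^k_v(u)$ then equals the color of the part of $u$ in $Q$.

From now on $\alpha\in(0,1)$ is fixed, $p=n^{-\alpha}$, and $G\sim G(n,p)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. Implicit constants may depend on $\alpha$.

\section{Identity-aware GNNs without Counting}

\subsection{Max-ID-GNNs Expressive Power: Theoretical Results}\label{sec:theory}

Recall that $\alpha_1=1/\sqrt3$ and $\alpha_2=(6+\sqrt3)/11$.

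\xhdr{One identity can fail at every depth}
Define integers $a_k,b_k$ by $a_k+b_k\sqrt3=(2+\sqrt3)^k$. For $k\ge1$ they are the positive solutions of the Pell equation $a^2-3b^2=1$. The ratios $b_k/a_k=\frac12,\frac47,\frac{15}{26},\frac{56}{97},\dots$ increase to $\alpha_1$.

\begin{proposition}\label{prop:collapse}
In each of the following cases there is a finite rooted graph $Q_\alpha$, depending only on $\alpha$, such that the statement holds w.h.p.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_1$, every node collapses to $Q_\alpha$. The graph $Q_\alpha$ has exactly $2m+1+(2\cdot4^m+4)/3$ nodes, where $m$ is the number of $k\ge1$ with $b_k/a_k\le\alpha$.
\item[(ii)] If $2/3\le\alpha<\alpha_2$, every node that lies in no triangle collapses to $Q_\alpha$.
\end{itemize}
\end{proposition}

\begin{table}[h]
\centering
\caption{Number of node classes that a root can distinguish at unlimited depth.}
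\label{tab:classes}
\smallskip
\begin{tabular}{cccccc}
\toprule
$\alpha$ & $(0,\frac12)$ & $[\frac12,\frac47)$ & $[\frac47,\frac{15}{26})$ & $[\frac{15}{26},\frac{56}{97})$ & $[\frac{56}{97},\frac{209}{362})$\\
\midrule
Classes & 3 & 7 & 17 & 51 & 181\\
\bottomrule
\end{tabular}
\end{table}

The idea is as follows. A class much larger than $1/p$ is useless, because every node that has not yet been examined has a neighbor in it. Refinement therefore needs a steady supply of small classes. Say that a set has \emph{level} $\gamma$ if its size is about $p^{-1}(np)^{-\gamma}$. A class of level $\gamma>0$ splits into its isolated and non-isolated nodes, which have levels $\gamma$ and $2\gamma$. Adjacency to these two sets cuts an unexplored class into four pieces and raises its level by $0$, $\gamma$, $2\gamma$ and $3\gamma$. Below the threshold, at most one of all the resulting pieces is small. The levels of the successive small classes obey
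\begin{equation}\label{eq:rec}
\gamma_{k+1}=4\gamma_k-\gamma_{k-1}.
\end{equation}
This sequence turns negative exactly when $\gamma_1/\gamma_0<2-\sqrt3$. For the initial classes $\{v\}$ and $N(v)$ the ratio is $2-1/\alpha$, which gives $\alpha_1$. If $v$ lies in no triangle, then $N(v)$ does not split and the sequence starts one step later, which gives $\alpha_2$. Appendix~\ref{app:collapse} proves that the partition reached in this way is stable.

\xhdr{In all other cases, one identity distinguishes every node}

\begin{proposition}\label{prop:resolve}
Let $\alpha\ge\alpha_1$. There is a constant $C$ such that w.h.p. the following nodes all resolve $G$ in at most $C\log\log n$ rounds: every node if $\alpha\notin[2/3,\alpha_2)$, and every node that lies in a triangle if $\alpha\in[2/3,\alpha_2)$.
\end{proposition}

We first reach a configuration that produces a new small class whenever one is used up. This yields any constant number of small classes. Intersecting their neighborhoods then turns $t$ small classes into $t^{1.5}$ within two rounds. After $O(\log\log n)$ repetitions there are enough of them to separate half of the nodes, and expansion separates the rest. At $\alpha_1$ and $\alpha_2$ the sequence \eqref{eq:rec} tends to zero. There we follow it until the classes have size $p^{-1}n^{o(1)}$, and then use the few nodes that have \emph{no} neighbor in a slightly larger class. The full proof is in Appendix~\ref{app:resolve}.

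The depth has to grow with $n$. If $c_k$ colors are possible after $k$ rounds, then $c_{k+1}\le2^{c_k+1}$. Hence resolving any $n$-node graph takes at least $\log^*n-O(1)$ rounds.

\subsection{Max-ID-GNNs Expressive Power: Case Studies}

We use standard facts about $G$ \citep{bollobas}. W.h.p. it has diameter $O(1)$, contains a triangle, and has no non-trivial automorphism. In particular, no two nodes have the same neighborhood. The positive statements below refer to the network of Lemma~\ref{lem:basic}(b) with $K=O(\log\log n)$. The negative statements hold for all Max-ID-GNNs at once.

\xhdr{Node-level: Distinguishing nodes}
By Lemma~\ref{lem:basic}(c), the embedding of a resolving root is shared by no other node. All roots that collapse to $Q_\alpha$ share one embedding. For $\alpha>2/3$ the expected number of triangles is $o(n)$, so w.h.p. only $o(n)$ nodes lie in one. Thus all node embeddings are equal at $\alpha=0.55$, and all are distinct at $\alpha=0.6$. All but $o(n)$ are equal at $\alpha=0.7$, and all are distinct again at $\alpha=0.75$.

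\xhdr{Edge-level: Distinguishing link candidates}
If $v$ collapses, the conditional embeddings $\mb h_{u|v}$ take at most $|V(Q_\alpha)|$ values (Table~\ref{tab:classes}). At $\alpha=0.55$, for example, a link predictor based on them assigns at most seven different scores to all $n^2$ pairs. If $v$ resolves $G$, then $\mb h_{u|v}$ determines $N(u)$, so all candidates $u$ receive different embeddings.

\xhdr{Graph-level: Identifying random graphs}
A network \emph{identifies} $G$ if no non-isomorphic graph with $n$ nodes has the same multiset of node embeddings.

\begin{proposition}\label{prop:graph}
If $\alpha\ge1/\sqrt3$, a Max-ID-GNN with $O(\log\log n)$ layers identifies $G$ w.h.p. If $\alpha<1/\sqrt3$, then w.h.p. no Max-ID-GNN distinguishes two independent samples of $G$.
\end{proposition}

For the first part, Proposition~\ref{prop:resolve} shows that a node in a triangle resolves $G$. By Lemma~\ref{lem:basic}, its embedding alone determines $G$. For the second part, all nodes of both samples collapse to $Q_\alpha$, so Lemma~\ref{lem:basic}(a) gives them the same embedding.

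\subsection{ID-GNN-Fast: The Simplified Model Can Be Stronger}

\citet{you} also propose ID-GNN-Fast, which replaces heterogeneous message passing by the input features $(A^k)_{uu}$, where $A$ is the adjacency matrix. These include the degree $(A^2)_{uu}$, so one max layer can compute the set of degrees of a node's neighbors. \citet[Lemma 2.1]{rvz} show that w.h.p. these sets are pairwise distinct, for every $\alpha\in(0,1)$. Hence, under max aggregation and for $\alpha<1/\sqrt3$, one layer of the simplified model separates all nodes, while the full model separates none at any depth.

\section{Conclusion}

We have determined the power of a single identity under max aggregation on $G(n,n^{-\alpha})$. A root either sees a fixed finite graph or recovers the whole input, and the outcome changes at the exponents $1/\sqrt3$, $2/3$ and $(6+\sqrt3)/11$. Our results are asymptotic and concern expressive power, without bounds on width or claims about training. They suggest supplying degree features whenever an ID-GNN uses max aggregation. The optimal depth, which lies between $\log^*n-O(1)$ and $O(\log\log n)$, remains open. We have also not treated graphs of average degree $n^{o(1)}$.

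\begin{thebibliography}{99}\small
\bibitem[Adam-Day et al.(2024)]{adamday} Adam-Day, S.; Benedikt, M.; Ceylan, \.I.~\.I.; and Finkelshtein, B. 2024. Almost surely asymptotically constant graph neural networks. \emph{NeurIPS}.
\bibitem[Alon and Spencer(2016)]{as} Alon, N.; and Spencer, J. 2016. \emph{The Probabilistic Method}, 4th edition. Wiley.
\bibitem[Babai et al.(1980)]{bes} Babai, L.; Erd\H{o}s, P.; and Selkow, S. 1980. Random graph isomorphism. \emph{SIAM J. Comput.} 9.
\bibitem[Bollob\'as(2001)]{bollobas} Bollob\'as, B. 2001. \emph{Random Graphs}, 2nd edition. Cambridge University Press.
\bibitem[Czajka and Pandurangan(2008)]{czajka} Czajka, T.; and Pandurangan, G. 2008. Improved random graph isomorphism. \emph{J. Discrete Algorithms} 6.
\bibitem[Frasca et al.(2022)]{frasca} Frasca, F.; Bevilacqua, B.; Bronstein, M.; and Maron, H. 2022. Understanding and extending subgraph GNNs by rethinking their symmetries. \emph{NeurIPS}.
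\bibitem[Hamilton et al.(2017)]{hamilton} Hamilton, W.; Ying, R.; and Leskovec, J. 2017. Inductive representation learning on large graphs. \emph{NeurIPS}.
\bibitem[Hella et al.(2015)]{hella} Hella, L.; et al. 2015. Weak models of distributed computing, with connections to modal logic. \emph{Distributed Computing} 28.
\bibitem[Hershko and Zhukovskii(2024)]{hz} Hershko, T.; and Zhukovskii, M. 2024. First order distinguishability of sparse random graphs. arXiv:2405.09146.
\bibitem[Huang et al.(2023)]{huang} Huang, Y.; Peng, X.; Ma, J.; and Zhang, M. 2023. Boosting the cycle counting power of graph neural networks with I$^2$-GNNs. \emph{ICLR}.
\bibitem[Isaev et al.(2026)]{isaev} Isaev, M.; Makai, T.; McKay, B.; Pra{\l}at, P.; Tan, J.; and Zhukovskii, M. 2026. Canonical labelling of random regular graphs. arXiv:2602.17567.
\bibitem[Lei and Rinaldo(2015)]{lr} Lei, J.; and Rinaldo, A. 2015. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.
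\bibitem[Li et al.(2020)]{li} Li, P.; Wang, Y.; Wang, H.; and Leskovec, J. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. \emph{NeurIPS}.
\bibitem[McArthur(1997)]{mcarthur} McArthur, M. 1997. The asymptotic behavior of $L^k_{\infty\omega}$ on sparse random graphs. In \emph{Logic and Random Structures}. AMS.
\bibitem[Rybicki et al.(2026)]{rvz} Rybicki, J.; Verbitsky, O.; and Zhukovskii, M. 2026. What can be computed in average anonymous networks? arXiv:2604.02192.
\bibitem[Shelah(2017)]{shelah} Shelah, S. 2017. Failure of 0-1 law for sparse random graph in strong logics. arXiv:1706.01226.
\bibitem[Shelah and Spencer(1988)]{ss} Shelah, S.; and Spencer, J. 1988. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.} 1.
\bibitem[Soeteman et al.(2026)]{sbgc} Soeteman, A.; Benedikt, M.; Grohe, M.; and ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.
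\bibitem[Soeteman and ten Cate(2025)]{stc} Soeteman, A.; and ten Cate, B. 2025. Logical expressiveness of graph neural networks with hierarchical node individualization. arXiv:2506.13911.
\bibitem[Xu et al.(2019)]{xu} Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? \emph{ICLR}.
\bibitem[You et al.(2021)]{you} You, J.; Gomes-Selman, J.; Ying, R.; and Leskovec, J. 2021. Identity-aware graph neural networks. \emph{AAAI}. arXiv:2101.10320.
\bibitem[Zhang et al.(2023)]{zhang} Zhang, B.; Feng, G.; Du, Y.; He, D.; and Wang, L. 2023. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. \emph{ICML}.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) This follows by induction on $k$. A color determines whether its node is the root, and a maximum depends only on the set of its arguments.

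(b) Let $\sigma^k(u)=\{\chi^{k-1}_v(s):s\in N(u)\}$ for $k\ge1$, and let $\sigma^0$ be constant. A color determines all earlier colors of its node. Hence $\chi^k_v(u)$ is determined by $\sigma^k(u)$ and $\mb 1[u=v]$. Only finitely many colors are possible in each round, so we can let $\mb h^{(k)}_{u|v}$ be the indicator vector of $\sigma^k(u)$. Let $\textsc{Msg}^{(k+1)}_b$ map the indicator vector of $\sigma$ to the one-hot code of the color determined by $(\sigma,b)$. This function has a finite domain, so a ReLU network computes it. The maximum of the incoming messages is the indicator vector of $\sigma^{k+1}(u)$, and $\textsc{Upd}$ returns it.

(c) Suppose that the root of an $n$-node rooted graph $(H,v')$ has color $\chi^K_v(v)$ in round $K$. For $u\in V$, follow a shortest path from $v$ to $u$ and match each step in $H$, losing one round per step. This gives a node $f(u)$ of $H$ with the same color as $u$ in round $k+1$. The colors of round $k$ are distinct in $G$, so $f$ is injective and hence bijective. A color of round $k+1$ lists the round-$k$ colors of the neighbors. Therefore $f$ is an isomorphism, and $f(v)=v'$. \qed

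\section{Exploring the Random Graph}\label{app:explore}

\xhdr{Weights and levels}
Put
\[
D=np,\qquad \kappa=\frac{\alpha}{1-\alpha},\qquad \theta=2-\sqrt3,\qquad x_*=\frac{\theta}{1-\theta}=\frac{\sqrt3-1}{2}\approx0.366.
\]
Then $1/p=D^\kappa$. The exponents $\alpha_1$, $2/3$, $\alpha_2$ correspond to $\kappa=1+x_*$, $2$, $2+x_*$.

The \emph{weight} of a node set $X$ is $w(X)=p|X|$, and its \emph{level} is $\lambda(X)=-\log_D w(X)$. Thus $|X|=D^{\kappa-\lambda(X)}$. The set $V$ has level $-1$ and a single node has level $\kappa$. For a constant $c$, ``$X$ has level $c$'' means $\lambda(X)=c+o(1)$.

We fix a root $v$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. This allows a union bound over all roots.

\xhdr{Moves}
We maintain a family of disjoint sets called \emph{cells}, starting with $\{v\}$ and $V\setminus\{v\}$. Cells may be discarded at any time. There are two moves.
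\begin{itemize}
\item \emph{Probe a cell $X$.} Remove $X$ from the family. For each node in the remaining cells, reveal only whether it lies in $N(X)$. Cut each cell $C$ into the pieces $C[0]=C\setminus N(X)$ and $C[1]=C\cap N(X)$. We may also remove and probe several cells in one move.
\item \emph{Double-probe a cell $X$.} Reveal the edges inside $X$. Put $X^1=X\cap N(X)$ and $X^0=X\setminus X^1$, and probe both sets. This cuts each remaining cell $C$ into $C[0],C[1],C[2],C[3]$. Their nodes have neighbors in neither set, in $X^0$ only, in $X^1$ only, and in both, respectively.
\end{itemize}
Unless stated otherwise, $C[0]$ inherits the name $C$. The cell descending from $V\setminus\{v\}$ in this way is the \emph{bulk} $B$.

The following two facts hold however the moves are chosen from the revealed history.
\begin{itemize}
\item[(F1)] Nothing has been revealed about pairs of nodes in the union of the current cells. Given the history, these pairs are independent edges with probability $p$.
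\item[(F2)] After $r$ moves, each cell and each probed set is a union of classes of $\cP_{2r}(v)$.
\end{itemize}
For (F2), note that if $X$ is a union of classes of $\cP_k(v)$, then $N(X)$ is a union of classes of $\cP_{k+1}(v)$.

\begin{lemma}\label{lem:conc}
Fix $\varepsilon>0$ and condition on the history before a move. Let $Y$ be the set $X^1$ or one of the new pieces. For a piece of a double probe, condition also on the edges inside $X$. If $\mu=\mathbb E|Y|\ge n^\varepsilon$, then w.o.p. $\big||Y|-\mu\big|\le\mu^{2/3}$.
\end{lemma}

\begin{proof}
By (F1), the bits revealed by probes are independent. So the size of a piece is binomial, and Chernoff's bound applies. The variable $|X^1|$ changes by at most $2$ when one pair is changed, and the event $|X^1|\ge s$ is certified by at most $s$ edges. So Talagrand's inequality for certifiable functions applies \citep[Section 7.7]{as}. In both cases the failure probability is $\exp(-\Omega(\mu^{1/3}))$.
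\end{proof}

A remaining node lies in $N(X)$ with probability $q(X)=1-(1-p)^{|X|}$, and
\[
w(X)-w(X)^2/2\le q(X)\le w(X).
\]
Also $\mathbb E|X^1|=|X|(1-(1-p)^{|X|-1})$. Suppose that $w(X)=o(1)$. Then Lemma~\ref{lem:conc} gives, w.o.p.,
\begin{equation}\label{eq:rule}
w(X^0)\approx w(X),\qquad w(X^1)\approx w(X)^2,\qquad w(C[j])\approx w(C)\,w(X)^j,
\end{equation}
where $\approx$ hides a factor $1+O(w(X)+n^{-\delta})$. In particular, $\lambda(C[j])=\lambda(C)+j\lambda(X)+o(1)$. Rule \eqref{eq:rule} is valid whenever $\lambda(C)+j\lambda(X)$ and, for a double probe, $2\lambda(X)$ are below $\kappa$ by a constant margin. The constant $\delta>0$ depends only on that margin and on $\alpha$. If instead $w(X)=\Theta(1)$, the probabilities involved are bounded away from $0$ and $1$, and \eqref{eq:rule} holds up to constant factors. All size estimates below hold w.o.p.

\xhdr{Breadth-first search}
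Probe $\{v\}$, then the new piece $B[1]$, and so on. Let $1\le i<\kappa+1$. After $i$ probes the cells are the bulk and the sphere of radius $i$ around $v$. By \eqref{eq:rule}, their weights are $D$ and $D^{i-\kappa}$, up to factors $1+n^{-\Omega(1)}$. So the sphere has level $\kappa-i$.

\xhdr{The cascade}
Suppose that we have the bulk $R_1=B$, of level $-1$, and a cell $S_1$ of level $x$, where $-1<x<1$ and $1+x\le\kappa$. In step $k$ of the \emph{cascade}, we double-probe $S_k$ and put
\[
R_{k+1}=R_k[2],\qquad S_{k+1}=R_k[3].
\]
Let $\gamma_0=1+x$ and $\gamma_1=x$, and continue by \eqref{eq:rec}. As long as the probed cells have levels in $[0,x]$, rule \eqref{eq:rule} applies, because $2x<\kappa$. By induction,
\begin{equation}\label{eq:levels}
S_k\text{ has level }\gamma_k,\qquad R_k\text{ has level }\gamma_k-\gamma_{k-1}.
\end{equation}
The ratios $r_k=\gamma_k/\gamma_{k-1}$ satisfy $r_{k+1}=4-1/r_k$. This increasing map has the fixed points $\theta$ and $1/\theta$. It moves the points of $(0,\theta)$ down and the points of $(\theta,1/\theta)$ up. Since $r_1=x/(1+x)$, there are three cases.
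\begin{itemize}
\item If $x<x_*$, then $r_k<\theta$ decreases until it is no longer positive. Indeed, if all $r_k$ were positive, they would exceed $1/4$ and converge to a fixed point below $\theta$.
\item If $x=x_*$, then $r_k=\theta$ for all $k$.
\item If $x>x_*$, then $r_k$ increases to $1/\theta$.
\end{itemize}

\section{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

In case (i), run breadth-first search for one step and put $x=\kappa-1$. In case (ii), run it for two steps and put $x=\kappa-2$. In both cases $x<x_*$, and the last probed set has level $\gamma_0=1+x$. Let $m\ge0$ be the first index with $\gamma_{m+1}<0$. It exists because $\gamma_k=0$ forces $\gamma_{k+1}<0$. We have
\begin{equation}\label{eq:decay}
\gamma_{k-1}>0\quad\text{and}\quad 0\le\gamma_k\le\theta\gamma_{k-1}<\gamma_{k-1}/2\qquad(1\le k\le m).
\end{equation}
Run $m$ steps of the cascade and discard nothing. If $\gamma_m=0$, the earlier moves give $w(S_m)=1+o(1)$, so \eqref{eq:rule} holds in the last step up to constant factors.

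\xhdr{All final cells are large}
We claim that after $k-1$ steps, every cell other than $R_k$ and $S_k$ has level at most $\gamma_k-2\gamma_{k-1}$. This is vacuous for $k=1$. In step $k$, the pieces $R_k[0]$ and $R_k[1]$ have level at most
\[
2\gamma_k-\gamma_{k-1}=\gamma_{k+1}-2\gamma_k.
\]
The pieces of the other cells have level at most $4\gamma_k-2\gamma_{k-1}$, which is smaller by \eqref{eq:decay}. This proves the claim. Together with \eqref{eq:levels}, it shows that after $m$ steps every cell has level at most $\gamma_{m+1}<0$.

\xhdr{The partition is stable}
Let $\Pi$ consist of the final cells and the probed sets. The probed sets are $\{v\}$, the set $N(v)$ in case (ii), and $S_k^0,S_k^1$ for $1\le k\le m$. All parts are non-empty, since those other than $\{v\}$ have level below $\kappa$. Condition on the whole history and consider the three kinds of pairs of parts.

\emph{Two final cells $X,Y$, possibly equal.} By (F1), a given node of $X$ has no neighbor in $Y$ with probability at most $(1-p)^{|Y|-1}=\exp(-n^{\Omega(1)})$. So w.o.p. every node of $X$ has a neighbor in $Y$.

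\emph{Two sets probed in the same move, possibly equal.} By definition, nodes of $S_k^0$ have no neighbor in $S_k$, and every node of $S_k^1$ has a neighbor in $S_k^1$. The set $\{v\}$ spans no edge. In case (ii), $N(v)$ spans no edge if $v$ lies in no triangle. This is the only use of that hypothesis, so we need not condition on it.

\emph{A probed set $X$, and a part $Y$ that is probed later or is a final cell.} The part $Y$ lies within one piece of the move that probed $X$. So either $Y\cap N(X)=\emptyset$ or $Y\subseteq N(X)$. In the first case there are no edges between them. In the second case we must show that also $X\subseteq N(Y)$.

The level of $Y$ is smaller than that of $X$ by a positive constant. For a final cell this holds because its level is negative. For a probed set it follows from \eqref{eq:decay}, since $S_k^0$ and $S_k^1$ have levels $\gamma_k$ and $2\gamma_k$. Hence $|Y|/|X|=n^{\Omega(1)}$.

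For $u\in Y$, all that has been revealed about $N(u)\cap X$ is that it is non-empty. Given the history, these sets are therefore independent, and the law of each is invariant under permutations of $X$. Each of them contains a given $z\in X$ with probability at least $1/|X|$. So $z$ has no neighbor in $Y$ with probability at most $\exp(-|Y|/|X|)$. Thus $X\subseteq N(Y)$ w.o.p.

\xhdr{The quotient}
We have shown that $\Pi$ is stable, so it refines every $\cP_k(v)$. By (F2), $\cP_{2m+4}(v)$ refines $\Pi$. Hence $\Pi$ is the limit partition. Each part is named by the sequence of pieces that led to it. The three cases above determine adjacency of parts from these names alone. So the quotient is a graph $Q_\alpha$ that depends only on $\alpha$. A union bound covers all roots.

The cascade starts with $2$ cells, and each step turns $L$ cells into $4(L-1)$. So there are $(2\cdot4^m+4)/3$ final cells. In case (i) there are also $2m+1$ probed sets. In that case $(1-\alpha)\gamma_k=a_k\alpha-b_k$, because both sides satisfy \eqref{eq:rec} and agree for $k=0,1$. Hence $m$ is as stated. \qed

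\section{Proof of Proposition~\ref{prop:resolve}}\label{app:resolve}

Throughout this section $\kappa\ge1+x_*>1.36$. Cells that we do not mention are discarded. The proof consists of four lemmas.

\begin{lemma}\label{lem:start}
W.o.p., if $v$ is one of the roots in Proposition~\ref{prop:resolve}, then $O(\log\log n)$ moves lead to three distinct cells $B,F,X$ with $|B|=(1-o(1))n$ that satisfy one of the following conditions.
\begin{itemize}
\item[(A)] $F$ has level $-g$ and $X$ has level $\gamma$, for constants $0<g\le\min(1/2,\kappa/3)$ and $g/2\le\gamma<\kappa$.
\item[(B)] $F$ has level $0$, and $0.2\le\lambda(X)\le1+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ be the fractional part of $\kappa$.

\medskip\noindent\textbf{Case 1: $y>x_*$.}
Breadth-first search gives the bulk and a cell $S_1$ of level $x=y$. We use only that $x_*<x<1$ and $1+x\le\kappa$.

If $x\ge1/2$, double-probe $S_1$ and take $F=B[1]$ and $X=B[3]$. Then $g=1-x$ and $\gamma=3x-1$. We have $g\le1/2$, $3g\le1+x\le\kappa$ and $1/2\le\gamma<1+x$. So (A) holds.

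If $x<1/2$, then $\theta<r_1<1/3$. Let $k\ge2$ be the first index with $r_k\ge1/3$. Then $r_k=4-1/r_{k-1}<1$. Run $k-1$ steps of the cascade and take $F=R_k$ and $X=S_k$. Here $g=\gamma_{k-1}-\gamma_k>0$. From $r_k\ge1/3$ we get $g\le2\gamma_k$ and $g\le\frac23\gamma_{k-1}\le\frac23x<\frac13$. So (A) holds.

\medskip\noindent\textbf{Case 2: $y<x_*$.}
Now $\kappa\ge2$. Run breadth-first search up to the sphere $S$ of level $1+y$, and double-probe $S$.

If $\kappa\ge3$, then $2+2y<\kappa$. By \eqref{eq:rule}, $B[1]$ and $B[2]$ have levels $y$ and $1+2y$.

If $\kappa=2+y$, then $S=N(v)$. The number of edges inside $S$ is binomial with mean $O(D^2p)=O(1)$, so w.o.p. it is at most $\ln^2n$. The root lies in a triangle exactly when this number is positive, and we continue only in that case. Then $S^1$ has level $\kappa=2+y$ and $S^0$ has level $1+y$. By Lemma~\ref{lem:conc}, $B[1]$ and $B[2]$ have levels $y$ and $1+y$.

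In both situations we have cells $F$ and $X$ of levels $y$ and $1+y'$, where $y'\in\{y,2y\}$. If $y=0$, then (B) holds. If $y>0$, probe $X$ and replace it by $B[1]$, which has level $y'$. While the level of $X$ is at most $x_*$, probe $X$ and replace it by $F[1]$. Each such move adds $y$ to the level. After a bounded number of moves, $X$ has a level $x\in(x_*,2x_*]$. Since $x<1$ and $\kappa\ge2$, the argument of Case 1 applies with $S_1=X$.

\medskip\noindent\textbf{Case 3: $y=x_*$.}
Run breadth-first search up to the sphere of level $x_*$, and start the cascade. Put $D_k=D^{\theta^{k-1}}$. The weights of $R_k$ and $S_k$ predicted by \eqref{eq:levels} are $D_k$ and $D_k^{-x_*}$. Let $m$ be the first index with $D_m\le\sqrt{\ln n}$. Then $m=O(\log\log n)$ and $D_m>(\ln n)^{\theta/2}$. We run $m-1$ steps. As this number is unbounded, we track the errors
\[
e_k=\max\Big(\big|\ln(w(R_k)/D_k)\big|,\ \big|\ln(w(S_k)D_k^{x_*})\big|\Big).
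\]
While $e_k\le1$, all levels in step $k$ are at most $2x_*+o(1)<1$, so \eqref{eq:rule} applies with one fixed $\delta$. We may assume that $e_1=O(n^{-\delta})$. Using $1-2x_*=\theta$ and $3x_*-1=\theta x_*$, we obtain
\[
e_{k+1}\le4e_k+O(D_k^{-x_*}+n^{-\delta}).
\]
Since $D_{m-i}=D_m^{\theta^{-i}}\ge D_m^i$, induction gives, for all $k\le m$,
\[
e_k=O\Big(4^mn^{-\delta}+\sum_{i\ge1}4^iD_m^{-ix_*}\Big)=o(1).
\]
The same expression bounds the fraction of the bulk lost in these steps. Therefore $w(S_m)\to0$ and $S_m$ has level $0$. Also $w(R_m)\to\infty$ and $w(R_m)=O(\sqrt{\ln n})$.

Now probe $R_m$. A node lies outside $N(R_m)$ with probability $\exp(-(1+o(1))w(R_m))$. This tends to $0$ but is $n^{-o(1)}$. Replace the bulk by $B\cap N(R_m)$, and put
\[
F=S_m\cap N(R_m),\qquad X=S_m\setminus N(R_m).
\]
By Lemma~\ref{lem:conc}, $|B|=(1-o(1))n$, and both $F$ and $X$ have weight $o(1)$ and level $0$.

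While $\lambda(X)<0.2$, double-probe $X$ and replace it by $F[2]$. By \eqref{eq:rule}, the new weight is $(1+o(1))w(F)w(X)^2\le w(X)^2$. So $\lambda(X)$, which starts above $1/\ln D$, at least doubles in each move. The weights of the probed cells sum to $o(1)$, so $B$ and $F$ lose only an $o(1)$ fraction of their nodes. After $O(\log\log n)$ moves we have $0.2\le\lambda(X)\le0.4+o(1)$, and (B) holds.
\end{proof}

\begin{lemma}\label{lem:many}
Assume the conclusion of Lemma~\ref{lem:start} and fix an integer $t$. W.o.p., a bounded number of further moves lead to a bulk of size $(1-o(1))n$ and $t$ other cells with levels in $[0.1,1.3]$.
\end{lemma}

\begin{proof}
We first show that $X$ can be renewed from $F$ any fixed number of times. Under (B), probe $X$ and replace it by $F[1]$. This changes its level by $o(1)$. Under (A), act according to the current level $\gamma$ of $X$:
\begin{center}
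\begin{tabular}{llll}
\toprule
Level of $X$ & Move & New $X$ & New level\\
\midrule
$\gamma\ge3g/2$ & probe & $F[1]$ & $\gamma-g\ge g/2$\\
$3g/4\le\gamma<3g/2$ & double probe & $F[2]$ & $2\gamma-g\in[g/2,2g)$\\
$g/2\le\gamma<3g/4$ & double probe & $F[3]$ & $3\gamma-g\in[g/2,5g/4)$\\
\bottomrule
\end{tabular}
\end{center}
Rule \eqref{eq:rule} applies to the double probes because $2\gamma<3g\le\kappa$. After a bounded number of moves the level lies in $[g/2,2g)$, and it stays there. Recall that $2g\le1$.

So in both cases there is a constant $c>0$ such that we can make any fixed number of moves, each on a cell with level in $[c,1+o(1)]$. Each move takes only an $o(1)$ fraction from $B$, from $F$, and from any other cell that we keep.

In one of these moves put $Y=B[1]$, so that $\lambda(Y)\le o(1)$. In each following move replace $Y$ by $Y[1]$, until $\lambda(Y)>0.15$. This takes $O(1/c)$ moves and ends with $\lambda(Y)\le1.15+o(1)$. From then on keep $Y[0]$ in every move. Repeating this $t$ times gives the required cells.
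\end{proof}

\begin{lemma}\label{lem:amplify}
There is a constant $t_0$ with the following property. From a bulk of size $(1-o(1))n$ and $t_0$ other cells with levels in $[0.1,1.3]$, w.o.p. $O(\log\log n)$ moves lead to at least $n/2$ singleton cells.
\end{lemma}

\begin{proof}
We maintain the bulk and a family $\mathcal X$ of $t$ cells with levels in $[0.1,1.3]$. Let $W$ be the total weight of $\mathcal X$. While $W<\ln^2n$, we make the following move.

Put $s=\lceil t^{0.9}\rceil$. Some interval $[\gamma,\gamma+0.001]\subseteq[0.1,1.3]$ contains the levels of at least $t/1200$ cells, and $t/1200\ge s$ for large $t$. Select the $s$ lightest of these cells. Their total weight is at most
\[
\min\big(sD^{-0.1},\ 1200\,sW/t\big)\le D^{-0.004}.
\]
Here we use the first term if $t\le D^{0.05}$, and the second otherwise. Discard the rest of $\mathcal X$ and probe the selected cells simultaneously. The bulk loses an $n^{-\Omega(1)}$ fraction of its nodes.

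Let $j\le12$ be the least integer with $j\gamma\ge1.11$. For each set $J$ of $j$ selected cells, let $B_J$ consist of the nodes of the old bulk that have neighbors in the cells of $J$ and in no other selected cell. Then
\[
\mathbb E|B_J|=(1+o(1))\,n\prod_{X\in J}w(X),
\]
which corresponds to the level $\sum_{X\in J}\lambda(X)-1+o(1)$. This is at least $0.11-o(1)$. If $j=1$, it is at most $0.3+o(1)$. If $j\ge2$, then $\gamma\le(j-1)\gamma<1.11$, so $j\gamma<2.22$ and the level is at most $1.232+o(1)$. There are at most $n^{12}$ sets $J$. By Lemma~\ref{lem:conc}, w.o.p. all $B_J$ have these levels, which lie in $[0.1,1.3]$. They form the new family $\mathcal X$, of size $\binom sj$.

A move with $j=1$ leaves only levels below $0.31$, so the next move has $j\ge2$. Hence one or two moves increase $t$ to at least $\binom{\lceil t^{0.81}\rceil}{2}\ge t^{1.5}$. Throughout we have $t\ge t_0^{0.9}$, so all these estimates hold if $t_0$ is large enough. The cells are disjoint and non-empty, so $t\le n$. Therefore the loop stops after $O(\log\log n)$ moves, with $W\ge\ln^2n$ and $|B|=(1-o(1))n$.

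Finally, probe all cells of $\mathcal X$. As in \citet{bes}, we separate nodes by their adjacency patterns. Each $X\in\mathcal X$ has $w(X)/2\le q(X)\le1/2$. So two given nodes of $B$ land in the same piece with probability
\[
\prod_{X\in\mathcal X}\big(1-2q(X)(1-q(X))\big)\le e^{-W/2}\le e^{-(\ln^2n)/2}.
\]
By a union bound, w.o.p. $B$ is cut into singletons.
\end{proof}

\begin{lemma}\label{lem:finish}
W.h.p. the following holds for all $v$ and $k$. If $\cP_k(v)$ has at least $n/2$ singleton classes, then $v$ resolves $G$ in $k+O(1)$ rounds.
\end{lemma}

\begin{proof}
Since $np^2=o(1)$, Chernoff's bound shows that w.h.p. all degrees are at least $0.9D$ and any two nodes have at most $0.1D$ common neighbors. Since $D\ge\ln n$, w.h.p. the spectral norm of $A-\mathbb EA$ is $O(\sqrt D)$ \citep[Theorem 5.2]{lr}. Assume these properties.

Let $Z$ and $Z'$ be the sets of nodes in non-singleton classes in rounds $i$ and $i+1$, where $i\ge k$. Then $|Z|\le n/2$. A node $u\in Z'$ shares its color in round $i+1$ with some $u'\ne u$. Every neighbor of $u$ outside $Z$ has a unique color in round $i$, so it is also a neighbor of $u'$. Hence $u$ has at least $0.8D$ neighbors in $Z$. It follows that
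\[
0.8D|Z'|\le\mb 1_{Z'}^{\top}A\mb 1_Z\le p|Z||Z'|+O\big(\sqrt{D|Z||Z'|}\big).
\]
As $p|Z|\le D/2$, this gives $|Z'|=O(|Z|/D)$. Since $D=n^{1-\alpha}$, no non-singleton class remains after $O(1)$ rounds.
\end{proof}

To prove Proposition~\ref{prop:resolve}, apply Lemma~\ref{lem:start}, then Lemma~\ref{lem:many} with $t=t_0$, and then Lemma~\ref{lem:amplify}. By (F2) and a union bound, w.h.p. every root in the proposition has at least $n/2$ singleton classes after $O(\log\log n)$ rounds. Lemma~\ref{lem:finish} completes the proof. \qed

\end{document}
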